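# Locally Calibrated Scans: The Shortest Distribution-Free Tolerance Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A tolerance interval can be shortened by letting the sample choose its placement. A scan statistic restores the distribution-free guarantee after this choice, but it raises the number of observations that must be retained. We determine how much of this correction is necessary. At content $c>1/2$, the first-order excess width of every distribution-free interval obeys a lower bound with variance parameter $c(1-c)-D/2$, where $D$ is the diameter of the set of shortest placements. A locally calibrated scan attains the bound whenever the shortest interval is unique. It is valid at every sample size, is never longer than the global scan interval at an essentially unchanged level, and has asymptotically exact confidence. No density is assumed.

Ties among shortest intervals can make the problem easier. Under an extension condition, the bound is attainable if and only if $D\le16c(1-c)/(8+\pi z^2)$, where $z$ is the Normal critical value. In that range a distribution-free interval is shorter than a Wilks interval placed by an oracle. For width guarantees that must hold uniformly over populations, the full scan correction is necessary. The results for a unique optimum extend to regression bands and other Vapnik–Chervonenkis classes.

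## 1 Introduction

An interval between two prespecified order statistics has a Beta-distributed content under every continuous law (Wilks, 1941). Fixing the ranks also fixes the placement, and under skewness that placement can be much wider than necessary. Choosing the ranks from the data removes this waste, but favors windows that hold more observations than their content warrants. The question is what the choice must cost.

De Leon, Prado and Sansó (2026a) proposed the tolerance-calibrated shortest-path action (TCSP). It reports the shortest window containing $k$ observations, with $k$ calibrated by the uniform scan statistic. Its optimality holds only among windows with that count, and its simulated confidence often exceeds 98% at a nominal 95%. They leave open the finite-sample proof, the asymptotics of the selected interval, and calibration in regression. The last task is also deferred in De Leon et al. (2026b).

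The closest earlier result is that of Di Bucchianico, Einmahl and Mushkudiani (2001). They use smallest regions with a Wilks-type count and justify the confidence level asymptotically, under regularity conditions. Uniform penalties give finite-sample guarantees with a larger count (Scott and Nowak, 2006). Sample splitting (Vovk, 2012) and sequential blocks (Fraser, 1951) retain a Beta law by restricting the data that may determine placement. Recent work studies calibrated Gibbs-posterior tolerance intervals (Pourmohamad, Richardson and Sansó, 2026) and tail allocation in conformal intervals (Wang, 2026). We know of no earlier sharp width bound covering all distribution-free two-sided intervals.

This paper makes four contributions. First, it proves such a bound and attains it, for every population with a unique shortest interval, by one finite-sample valid rule. Second, it locates the exact threshold for attainability when shortest intervals are tied. Third, it shows that the scan count is the right one for uniform width guarantees. Fourth, it carries the efficient calibration over to regression and multivariate regions.

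Localizing with a small error allowance before calibrating follows Berger and Boos (1994), Romano, Shaikh and Wolf (2014), and especially Zrnic and Fithian (2024). The use of the diameter of near-minimizers follows Koltchinskii (2006). The lower bounds use the Neyman–Pearson method, as in the classical theory of one-sided limits (Lehmann and Romano, 2005).

Section 2 fixes notation, and Section 3 states the width bound. Section 4 constructs the local scan. Sections 5 and 6 treat ties and uniform guarantees. Section 7 covers general regions, and Section 8 discusses limitations. All proofs are in the supplement.

## 2 Shortest Intervals and Scan Counts

Fix $c\in(1/2,1)$ and $\alpha\in(0,1/2)$. Put $\sigma^2=c(1-c)$, $z=\Phi^{-1}(1-\alpha)$ and $\bar\Phi=1-\Phi$. The observations $Y_1,\dots,Y_n$ are iid from a continuous law $F$, and $N(I)$ counts those in $I$. A rule $T_n$, possibly randomized, returns a closed interval or $\mathbb R$. It is *valid* if

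$$
\Pr\nolimits_F\{F(T_n)\ge c\}\ge1-\alpha\qquad\text{for every continuous }F.
$$

**Population widths.** Let $L_F(p)=\min\{|I|:F(I)\ge p\}$ for $0<p<1$. Call $F$ *regular* if its support is an interval on which it is continuous and strictly increasing. For regular $F$ with quantile function $Q$, define

$$
S_F=\operatorname*{arg\,min}_{0\le u\le1-c}\{Q(u+c)-Q(u)\},\qquad
D=\max S_F-\min S_F,\qquad \tau^2=\sigma^2-D/2.
$$

Since $D\le1-c$, we have $\tau>0$. The shortest interval is unique exactly when $D=0$.

To measure excess width without smoothness assumptions, set

$$
p_n(t)=c+t/\sqrt n,\qquad \Pi_n(t)=\Pr\nolimits_F\{|T_n|<L_F(p_n(t))\}.
$$

Shorter rules have larger $\Pi_n(t)$. The content of a Wilks interval is approximately $N(c+\sigma z/\sqrt n,\sigma^2/n)$. With ideal placement this gives the *oracle benchmark* $\Phi(t/\sigma-z)$.

**Scan counts.** Let $T(k)$ be the leftmost shortest window $[Y_{(j)},Y_{(j+k-1)}]$, with $T(k)=\mathbb R$ if $k>n$. For iid uniform $U_i$ and nonempty closed $S\subseteq[0,1-c]$, define

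$$
M_n(S)=\max_{s\in S}\#\{i:U_i\in[s,s+c]\},\qquad
k_a(S)=\min\{k:\Pr(M_n(S)\ge k)\le a\}.
$$

For $a<1/2$ we have $k_a(S)>nc$, because a binomial median is at least $\lfloor nc\rfloor$. Write $k_a=k_a([0,1-c])$ for the count of the classical scan statistic (Naus, 1965). TCSP is $T(k_\alpha)$.

Let $B$ be a Brownian bridge, $Z(s)=B(s+c)-B(s)$, and $h(S)$ the upper $\alpha$-quantile of $Z_S=\max_S Z$. A singleton has $h(S)=\sigma z$. The global value $h_*=h([0,1-c])$ is the upper $\alpha$-quantile of

$$
\sqrt{(1-c)/2}\,\bigl(\chi_3+\sqrt{2c-1}\,\xi\bigr),\tag{2.1}
$$

where $\chi_3$ is a chi variable with three degrees of freedom and $\xi$ is an independent standard Normal variable.

Table 1 summarizes the three constants that will appear.

**Table 1. Optimal first-order content buffers.** Each entry multiplies $n^{-1/2}$.

| Setting | Buffer | Theorems |
|---|---|---|
| Unique shortest interval | $\sigma z$ | 1 and 3 |
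| Extendable ties with $D\le16\sigma^2/(8+\pi z^2)$ | $\tau z$ | 1 and 4 |
| High-probability width guarantee for all $F$ | $h_*$ | 5 |

## 3 The First-Order Width Bound

The first result applies to every valid rule. The rule need not use order statistics and may be designed for the population at which it is evaluated.

**Theorem 1 (Width bound).** *For every regular $F$, every sequence of valid rules and every $t>0$,*

$$
\limsup_{n\to\infty}\Pi_n(t)\le\Phi(t/\tau-z).\tag{3.1}
$$

When $D=0$, the bound is the oracle benchmark. When $D>0$, it allows shorter intervals. The reason is that a competing population must then lower the content of several windows at once, which makes it easier to distinguish from $F$.

## 4 Locally Calibrated Minimum-Width Intervals

The global scan protects every placement, including those too wide to be selected. The local scan first discards such placements.

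**Construction.** Choose allowances $\nu=\nu_n\in(0,\alpha)$ with $\nu_n\to0$ and $\log(1/\nu_n)=o(n)$. Put

$$
\delta=\sqrt{2\log(2/\nu)/n},\qquad \bar k=k_{\alpha-\nu},\qquad
r=\lceil n(c-2\delta)\rceil,\qquad R=\lceil\bar k+2n\delta\rceil.
$$

If $r<1$ or $R>n$, set $\widehat S=[0,1-c]$. Otherwise define

$$
\mathcal J=\{1\le j\le n-r+1:\ Y_{(j+r-1)}-Y_{(j)}\le|T(R)|\},
$$

$$
\widehat S=\{s\in[0,1-c]:\ |s-(j-1)/n|\le2\delta\text{ for some }j\in\mathcal J\}.
$$

The set $\widehat S$ is nonempty, since $\mathcal J$ contains the first index of $T(R)$. The *local scan interval* is

$$
T_n^{\rm loc}=T(\widehat k),\qquad \widehat k=k_{\alpha-\nu}(\widehat S).
$$

Its calibration involves only uniform variables.

**Theorem 2 (Finite-sample validity).** *The rule $T_n^{\rm loc}$ is valid for every $n$. On every sample, $|T_n^{\rm loc}|\le|T(k_{\alpha-\nu})|$.*

If $\nu_n\le n^{-3}$, the levels with $k_{\alpha-\nu}\ne k_\alpha$ lie in a set of Lebesgue measure at most $(n+1)n^{-3}$. By the Borel–Cantelli lemma, for almost every $\alpha$ and all large $n$, the local scan is never longer than TCSP itself.

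The next theorem describes its asymptotic behavior. Call a shortest interval $A$ of content $c$ *extendable* if there are nested intervals $A(p)$, $c\le p\le c+\varepsilon$, with $A(c)=A$, $F(A(p))=p$ and $|A(p)|=L_F(p)$.

**Theorem 3 (Exactness and efficiency).** *Let $F$ be regular.*

1. *The count satisfies $(\widehat k-nc)/\sqrt n\to h(S_F)$ in probability, and $\Pr_F\{F(T_n^{\rm loc})\ge c\}\to1-\alpha$.*
2. *If $D=0$, then $\Pi_n(t)\to\Phi(t/\sigma-z)$ for the local scan and $\Pi_n(t)\to\Phi\{(t-h_*)/\sigma\}$ for TCSP, for every real $t$.*
3. *If all shortest intervals are extendable, the local scan satisfies $\liminf\Pi_n(t)\ge\Phi(t/\sigma-z)$ for every $t>0$.*

Thus one rule attains (3.1) at every regular population with a unique shortest interval. If also $L_F'(c)=1/\lambda\in(0,\infty)$, then

$$
\sqrt n\{|T_n^{\rm loc}|-L_F(c)\}\Rightarrow N(\sigma z/\lambda,\ \sigma^2/\lambda^2).
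$$

Limits of this form go back to Grübel (1988). TCSP has the same limiting variance, but mean $h_*/\lambda$. At $c=0.90$ and $\alpha=0.05$, (2.1) gives $h_*/\sigma\approx2.59$, compared with $z\approx1.645$. TCSP therefore needs about 2.5 times as many observations to match the first-order mean excess width.

**The allowance.** Some unused error probability is needed for a sample-by-sample improvement.

**Proposition 1 (Necessity of an allowance).** *Suppose that $k\le n$ and $\Pr\{M_n([0,1-c])\ge k\}=\alpha$. If a valid rule is never longer than $T(k)$, it has the same length as $T(k)$ on Lebesgue-almost every sample with $Y_{(n)}-Y_{(1)}<2|T(k)|$.*

## 5 Tied Shortest Intervals

With ties, the counts in the two extreme shortest windows can be averaged. This lowers the variance from $\sigma^2$ to $\tau^2$. Only one window can be reported, however, and its content may lie below the average. Reporting the window with the larger count offsets this risk up to an explicit threshold.

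**Theorem 4 (Attainability threshold).** *Let $F$ be regular with $D>0$, and suppose that its leftmost and rightmost shortest intervals are extendable. There is a sequence of valid rules with $\Pi_n(t)\to\Phi(t/\tau-z)$ for all $t>0$ if and only if*

$$
D\le\frac{16\,c(1-c)}{8+\pi z^2}.\tag{5.1}
$$

*Necessity holds without extendability.*

For an example, take a unimodal density with flat shoulders of equal height on $[a,a+\ell]$ and $[a+w,a+w+\ell]$, where $F([a,a+w])=c$. Let the density be strictly higher between the shoulders and strictly lower outside them. All shortest intervals are extendable, and $D$ is the mass of one shoulder.

At 95% confidence, (5.1) is approximately $D\le0.97\,c(1-c)$. Near that boundary, the optimal rule needs about half as many observations as the oracle Wilks interval. The attaining rule is designed for $F$, but it is valid for every continuous population.

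## 6 Uniform Width Guarantees

The preceding limits fix $F$. A gu arantee stated before sampling must hold for all populations together. Define

$$
\mathcal R_n(T,p)=\sup_F\Pr\nolimits_F\{|T|\ge L_F(p)\},\qquad c<p<1.
$$

**Theorem 5 (Minimax role of the scan count).** *Let $X_p\sim{\rm Bin}(n,p)$.*

1. *TCSP satisfies $\mathcal R_n(T(k_\alpha),p)\le\Pr(X_p<k_\alpha)$.*
2. *There is $\gamma_n>0$, depending only on $n,c,\alpha$, such that $\mathcal R_n(T,p)\ge\gamma_n\Pr(X_p<k_\alpha)$ for every valid $T$ and every $p$.*
3. *For each $\eta>0$ there are $\gamma>0$ and $n_0$ such that $\mathcal R_n(T,p)\ge\gamma\Pr(X_p\le k_\alpha-\eta\sqrt n)$ for every $n\ge n_0$, every valid $T$ and every $p$.*

*The lower bounds hold even if the supremum is restricted to unimodal laws.*

Let $t_*(\beta)$ be the infimum of those $t>0$ for which some valid sequence has $\limsup\mathcal R_n(T_n,p_n(t))\le\beta$. Parts 1 and 3 and the central limit theorem give, for small $\beta$,

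$$
h_*-\eta+\sigma\bar\Phi^{-1}(\beta/\gamma)\le t_*(\beta)\le h_*+\sigma\bar\Phi^{-1}(\beta).
$$

Hence $t_*(\beta)-\sigma\bar\Phi^{-1}(\beta)\to h_*$ as $\beta\downarrow0$. The scan constant is exactly the price of a uniform high-probability guarantee. By Theorem 2, the local scan attains this constant as well as the pointwise constant $\sigma z$.

## 7 Regression and Multivariate Regions

Let the observations be iid from an arbitrary law $P$. Let $\mathcal A$ be a class of sets with Vapnik–Chervonenkis (VC) dimension $V\in[1,\infty)$ and size functional $v$. Include the whole space, with infinite size. Define

$$
L_P(p)=\min\{v(A):P(A)\ge p\},\qquad \widehat L(p)=\min\{v(A):N(A)\ge np\}.
$$

We assume that these minima are attained and that the usual empirical-process measurability conditions hold. Rules now take values in $\mathcal A$, and validity is required for every $P$.

One example is the class of bands $\{(x,y):x^\top\beta_1\le y\le x^\top\beta_2\}$ over a compact parameter set, with $v$ the average width at fixed reference covariates. Content is then averaged over the covariate distribution. Ellipsoids and rectangles measured by volume are other examples.

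**Construction.** Let $K_n(d)$ be the least integer $k\ge nc$ with the following property. For every $P$ and every $\mathcal B\subseteq\mathcal A$ whose members satisfy $P(A)<c$ and $P(A\triangle A')\le d$,

$$
\Pr\nolimits_P\{N(A)\ge k\text{ for some }A\in\mathcal B\}\le\alpha-\nu.
$$

Choose $\delta=\delta_n\to0$ so that, for every $P$, with probability at least $1-\nu$, the bound $|N(C)/n-P(C)|\le\delta$ holds for all members $C$ of $\mathcal A$ and their pairwise symmetric differences. The inequality of Vapnik and Chervonenkis (1971) supplies such a choice, with $n\delta^2=O\{V\log n+\log(1/\nu)\}$.

Put $q=K_n(1)/n$. If $q+2\delta>1$, set $\widehat d=1$. Otherwise let

$$
\widehat{\mathcal B}=\{A:v(A)\le\widehat L(q+2\delta),\ N(A)\ge n(c-2\delta)\},
$$

$$
\widehat d=\min\Bigl\{1,\ \delta+\max_{A,A'\in\widehat{\mathcal B}}N(A\triangle A')/n\Bigr\}.
$$

Report a smallest set $\widehat A$ with at least $K_n(\widehat d)$ observations, or the whole space if this count exceeds $n$.

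**Theorem 6 (Smallest tolerance regions).** *The rule $\widehat A$ is valid for every $n$ and is never larger than the region with the global count $K_n(1)$. Suppose further that some set $A_*$ with $P(A_*)=c$ satisfies*

$$
\sup\{P(A\triangle A_*):v(A)\le L_P(c+\varepsilon),\ P(A)\ge c-\varepsilon\}\to0
\quad(\varepsilon\downarrow0).\tag{7.1}
$$

*Then, for every $t>0$ and every valid sequence $T_n$,*

$$
\limsup\Pr\nolimits_P\{v(T_n)<L_P(p_n(t))\}\le\Phi(t/\sigma-z)
\le\liminf\Pr\nolimits_P\{v(\widehat A)\le L_P(p_n(t))\}.
$$

Condition (7.1) requires a well-separated optimum, with no rate of separation. The optimal first-order buffer does not depend on $V$.

## 8 Discussion

The cost of choosing placement depends on the guarantee sought. At a population with a unique shortest interval, there is no first-order cost. With extendable ties below the threshold (5.1), the choice produces a gain. For uniform high-probability control of width, the cost is the scan constant.

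The efficiency results are asymptotic, and the localization step is conservative. At the sample sizes simulated by De Leon et al. (2026a), it will typically return the global scan interval. Sharper localization is needed for gains at moderate $n$. The construction in Section 7 is not claimed to be computationally efficient. The optimal width above the threshold (5.1), and the minimax constant at a fixed $\beta$, remain undetermined.

## Supplement: Proofs

### S1 Preliminary facts

Write $U_i=F(Y_i)$, and call $[F(a),F(b)]$ the *image* of $I=[a,b]$. We use four facts.

**(a)** If $F(I)<c$, its image lies in $[s(I),s(I)+c]$, where $s(I)=\min\{F(a),1-c\}$.

**(b)** Let $w>0$ be nonrandom. If some interval of length $w$ contains $k$ observations, then $|T(k)|<w$ almost surely, since no two observations are at distance exactly $w$.

**(c)** The variable $n^{-1/2}\{N(I)-nF(I)\}$ is an increment of the uniform empirical process. By Donsker's theorem, it changes by $o_P(1)$, uniformly in $I$ and $F$, when the image endpoints move by $o(1)$. Its value $Z_n(s)$ at the image $[s,s+c]$ converges weakly to $Z(s)$ as a process.

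**(d)** For bounded $a$ with $P$-mean zero, let $dP_n^a=(1+n^{-1/2}a)\,dP$. The $n$-fold products of $P_n^a$ and $P$ are mutually contiguous. Their log-likelihood ratio is

$$
n^{-1/2}\sum_i a(Y_i)-\operatorname{Var}(a)/2+o_P(1).
$$

Under $P_n^a$, the Normal limit of $n^{-1/2}\sum_i g(Y_i)$, for bounded centered $g$, is shifted by $\operatorname{Cov}(a,g)$ (van der Vaart, 1998, Chapters 6–7).

**Lemma S1.** *Let $F$ be regular. Then $L_F$ is continuous and strictly increasing. If $\limsup|I_n|\le L_F(c)$ and $\liminf F(I_n)\ge c$, every limit point of the images of $I_n$ is $[u,u+c]$ for some $u\in S_F$.*

*Proof.* The function $Q:[0,1]\to[-\infty,\infty]$ is continuous and strictly increasing. The first assertion follows by minimizing $Q(u+p)-Q(u)$ over a compact set. A limit image $[u,u+p]$ has $p\ge c$ and

$$
Q(u+p)-Q(u)\le L_F(c)\le Q(u+c)-Q(u).
$$

Hence $p=c$ and $u\in S_F$. ∎

**Lemma S2.** *For nonempty closed $S$, the distribution function of $Z_S$ is continuous and strictly increasing. If $a_n\to\alpha$, then $\{k_{a_n}(S)-nc\}/\sqrt n\to h(S)$. For closed $\varepsilon$-neighborhoods in $[0,1-c]$, $h(S^\varepsilon)\downarrow h(S)$. The maximum over $[0,1-c]$ has the law (2.1).*

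*Proof.* Because $c>1/2$,

$$
\operatorname{Cov}\{Z(s),Z(s')\}=\sigma^2-|s-s'|.\tag{S.1}
$$

Thus $\bar Z=\{Z(0)+Z(1-c)\}/2$ has variance $(1-c)(2c-1)/2>0$ and is independent of $Z-\bar Z$. This proves the first assertion. The next two follow from (c) and path continuity.

The process $W=Z-Z(0)$ is Brownian motion with variance rate 2, and $\max(Z-\bar Z)=\{2\max W-W(1-c)\}/2$. By Pitman (1975), twice the running maximum of standard Brownian motion minus the motion is a three-dimensional Bessel process. This gives (2.1). ∎

**Lemma S3.** *Let every $A\in\mathcal B_n$ satisfy $P(A)<p_n(t)$, and let $a$ be as in (d). Suppose that, along any subsequence, $A_n\in\mathcal B_n$ and $\liminf P(A_n)\ge c$ imply $\limsup\operatorname{Cov}(a,\mathbf 1_{A_n})<-t$. Then, for all large $n$, every $A\in\mathcal B_n$ has $P_n^a(A)<c$.*

*Proof.* Otherwise $P_n^a(A_n)\ge c$ along a subsequence, so $\liminf P(A_n)\ge c$. But then, eventually,

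$$
P_n^a(A_n)<c+n^{-1/2}\{t+\operatorname{Cov}(a,\mathbf 1_{A_n})\}<c.\qquad∎
$$

### S2 Proof of Theorem 1

Let $u_-$ and $u_+$ be the extremes of $S_F$. Put

$$
A_\pm=[Q(u_\pm),Q(u_\pm+c)],\qquad
g=\tfrac12(\mathbf 1_{A_-}+\mathbf 1_{A_+})-c,\qquad
\xi_n=\frac1{\tau\sqrt n}\sum_i g(Y_i).
$$

Indicators of content-$c$ windows have the covariance (S.1). Hence $\operatorname{Var}(g)=\tau^2$, and $g$ has covariance $\tau^2$ with every window whose placement lies in $[u_-,u_+]$.

Fix $s>t$. By Lemma S1, Lemma S3 applies with $a=-sg/\tau^2$ and $\mathcal B_n=\{I:|I|<L_F(p_n(t))\}$. Under the continuous law $F_n^a$, the event

$$
H_n(t)=\{|T_n|<L_F(p_n(t))\}
$$

therefore implies content below $c$ for large $n$. Its probability is at most $\alpha$.

By (d), the likelihood ratio relative to $F$ is

$$
\exp\{-s\xi_n/\tau-s^2/(2\tau^2)+o_P(1)\}.\tag{S.2}
$$

The Neyman–Pearson lemma gives $\limsup\Pr_F H_n(t)\le\Phi(s/\tau-z)$. Let $s\downarrow t$. ∎

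### S3 Proof of Theorem 2

The width comparison follows from $\widehat k\le\bar k$. By (a), $F(T(k))<c$ implies $M_n([0,1-c])\ge k$. This proves validity of TCSP, and of the local scan when $r<1$ or $R>n$.

In the remaining case, put $q=\bar k/n$, so that $q+\delta<1$. Let $S_n$ be the closure of the nonrandom set

$$
\{s(I):|I|\le L_F(q+\delta),\ F(I)\ge c-\delta\}.
$$

Let $E$ be the event that the empirical distribution function is everywhere within $\delta/2$ of $F$. Massart's (1990) inequality gives $\Pr(E^c)\le2e^{-n\delta^2/2}=\nu$. On $E$, every interval satisfies $|N(I)/n-F(I)|\le\delta$. Therefore

$$
|T(\bar k)|\le L_F(q+\delta)\le|T(R)|.\tag{S.3}
$$

We claim that $S_n\subseteq\widehat S$ on $E$. An interval $I=[a,b]$ in the definition of $S_n$ contains at least $r$ observations. If $j$ is the rank of the first, (S.3) gives $j\in\mathcal J$. Also $|F(a)-(j-1)/n|\le\delta/2$ and $F(a)\le1-c+\delta$. Hence $|s(I)-(j-1)/n|\le3\delta/2$, which proves the claim.

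On $E$, the selected interval has length at most $L_F(q+\delta)$ and content at least $c-\delta$. Thus $s(T_n^{\rm loc})\in S_n$. If its content is below $c$, then (a) gives

$$
M_n(S_n)\ge\widehat k\ge k_{\alpha-\nu}(S_n).
$$

Since $S_n$ is nonrandom, the total failure probability is at most $(\alpha-\nu)+\nu$. ∎

### S4 Proof of Theorem 3

*Part 1.* We have $\delta\to0$, $R/n\to c$ and $\Pr(E)\to1$. On $E$, $S_F\subseteq S_n\subseteq\widehat S$.

On the same event, each $r$-point window indexed by $j\in\mathcal J$ has content at least $c-3\delta$ and length at most $L_F(R/n+\delta)$. Its image starts within $\delta/2$ of $(j-1)/n$. Lemma S1 gives $\widehat S\subseteq S_F^\varepsilon$ for every fixed $\varepsilon>0$ and all large $n$. Lemma S2 now gives the limit of $\widehat k$.

If $M_n(S_F)\ge\widehat k$, then $|T_n^{\rm loc}|<L_F(c)$ by (b), so the content is below $c$. The probability of this event tends to $\Pr\{Z_{S_F}\ge h(S_F)\}=\alpha$. Theorem 2 gives the reverse inequality.

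*Part 2.* Let $S_F=\{u\}$, and let $k_n\ge nc$ satisfy $(k_n-nc)/\sqrt n\to h$ in probability. By Lemma S1 and (c), an interval attaining $L_F(p_n(t))$ has count

$$
np_n(t)+\sqrt n\{Z_n(u)+o_P(1)\}.\tag{S.4}
$$

If this count is at least $k_n$, then $|T(k_n)|<L_F(p_n(t))$.

Conversely, on $E$, the latter inequality gives $c-\delta\le F(T(k_n))<p_n(t)$. By Lemma S1, the image of $T(k_n)$ is then uniformly close to $[u,u+c]$. By (c), $k_n$ is at most an expression of the form (S.4). Thus $\Pi_n(t)\to\Phi\{(t-h)/\sigma\}$. Take $h=\sigma z$ and $h=h_*$.

*Part 3.* For $u$ in a finite set $S'\subseteq S_F$, the extension to content $p_n(t)$ has count (S.4). By (b),

$$
\liminf\Pi_n(t)\ge\Pr\{Z_{S'}>h(S_F)-t\}.
$$

Let $S'$ increase to a dense subset of $S_F$.

Gaussian isoperimetry (Borell, 1975) states that $\Pr(Z_S\le x)=\Phi(y)$ implies $\Pr(Z_S\le x+t)\ge\Phi(y+t/\sigma)$. With $S=S_F$ and $x=h(S_F)-t$, this forces $y\le z-t/\sigma$, as required. ∎

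### S5 Proof of Proposition 1

Take rational $a$ and $0<\ell<w$. Let $G$ spread mass $1-c$ uniformly on each of $[a,a+\ell]$ and $[a+w,a+w+\ell]$, and mass $2c-1$ uniformly between them. Every content-$c$ quantile window has length $w$.

By (a) and (b), $\Pr_G\{|T(k)|<w\}=\alpha$. Validity gives $\Pr_G\{|T_n|<w\}\le\alpha$. Since $|T_n|\le|T(k)|$, the event $\{|T_n|<w\le|T(k)|\}$ is Lebesgue-null in $[a,a+w+\ell]^n$. Any sample with $|T_n|<|T(k)|$ and range below $2|T(k)|$ belongs to one of these countably many null sets. ∎

### S6 Proof of Theorem 4

Retain the notation of S2, and put $\rho=\tau/\sqrt{D/2}$. Condition (5.1) is equivalent to $z\le4\phi(0)\rho$, where $\phi$ is the standard Normal density. Define the even function

$$
\psi(x)=\Phi(\rho x)\bar\Phi(z+x)+\bar\Phi(\rho x)\bar\Phi(z-x).
$$

**Step 1: $\sup_x\psi(x)\le\alpha$ if and only if (5.1) holds.** For $x>0$, the inequality $\psi(x)\le\alpha$ is equivalent to

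$$
\log\frac{\int_0^xe^{zy-y^2/2}\,dy}{\int_0^xe^{-zy-y^2/2}\,dy}
\le\log\frac{\Phi(\rho x)}{\bar\Phi(\rho x)}.\tag{S.5}
$$

Pairing $y$ with $x-y$ shows that $\int_0^x\sinh\{z(y-x/2)\}e^{-y^2/2}\,dy\le0$. Hence the left side is at most $zx$.

The square $[-y,y]^2$ contains the disc of radius $y$. Comparing their Gaussian masses gives $4\Phi(y)\bar\Phi(y)\le e^{-y^2/2}$. The derivative of $\log(\Phi/\bar\Phi)$ is therefore at least $4\phi(0)$, so the right side is at least $4\phi(0)\rho x$.

As $x\downarrow0$, the two sides of (S.5) are $zx+o(x)$ and $4\phi(0)\rho x+o(x)$. This proves both directions.

**Step 2: sufficiency.** Report $\mathbb R$ unless $|N(C)/n-F(C)|\le n^{-1/3}$ for $C=A_-$, $A_+$ and $A_-\cap A_+$. If this check is passed, let $A_\iota$ be the extreme window with the larger count, breaking ties toward $A_-$. Put $\bar N=\{N(A_-)+N(A_+)\}/2$. Report the first $A_\iota(p)$, with $p=c,c+1/n,\dots$ in the extension range, such that

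$$
N\{A_\iota(p)\setminus A_\iota\}\ge nc+z\tau\sqrt n-\bar N.\tag{S.6}
$$

Report $\mathbb R$ if there is none.

Consider continuous laws $G_n$ along a subsequence on which the failure probability stays bounded away from zero. The check must then be passed with nonvanishing probability. Thus $G_n(C)-F(C)=O(n^{-1/3})$ for the three sets $C$. Put

$$
\bar G=\tfrac12\{G_n(A_-)+G_n(A_+)\},\qquad x_n=\sqrt n\{G_n(A_+)-\bar G\}/\tau.
$$

By the central limit theorem,

$$
\xi=\frac{\bar N-n\bar G}{\tau\sqrt n},\qquad
\zeta=\frac{N(A_+)-N(A_-)}{\sqrt{2nD}}-\rho x_n
$$

converge to independent standard Normal variables. The rule chooses $A_+$ exactly when $\zeta>-\rho x_n$.

On failure, $G_n(T_n\setminus A_\iota)<c-G_n(A_\iota)=o(1)$. By (c), the left side of (S.6) is at most $n\{c-G_n(A_\iota)\}+o_P(\sqrt n)$. Failure therefore requires $\xi\ge z+x_n-o_P(1)$ when $\iota=+$, and $\xi\ge z-x_n-o_P(1)$ when $\iota=-$.

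Pass to a subsequence with $x_n\to x\in[-\infty,\infty]$. The limiting failure probability is at most $\psi(x)\le\alpha$, where $\psi(\pm\infty)=0$. Consequently the worst-case failure probabilities $\alpha_n$ satisfy $\limsup\alpha_n\le\alpha$. Whenever $\alpha_n>\alpha$, independently replace the output by $\mathbb R$ with probability $1-\alpha/\alpha_n$. This probability tends to zero, and the modified rule is valid for every $n$.

Under $F$, the check is passed with probability tending to one. The right side of (S.6) equals $\tau\sqrt n(z-\xi_n)$. For $0<t'<t$, the left side at the last grid point below $p_n(t')$ is $t'\sqrt n+o_P(\sqrt n)$. Hence $\liminf\Pi_n(t)\ge\Phi(t'/\tau-z)$. Let $t'\uparrow t$ and apply Theorem 1.

**Step 3: attainment determines the width.** Suppose that a valid sequence attains (3.1) for every $t>0$. Fix $t$, and put

$$
H_n^*(t)=\{\xi_n>z-t/\tau\},\qquad \Lambda_n=e^{-t\xi_n/\tau-t^2/(2\tau^2)}.
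$$

Then $H_n^*(t)=\{\Lambda_n<b\}$ for a constant $b$, and $\mathbb E_F\Lambda_n\mathbf 1_{H_n^*(t)}\to\alpha$.

The ratios (S.2) are uniformly integrable for bounded $s$. Letting $s\downarrow t$ in S2 gives $\limsup\mathbb E_F\Lambda_n\mathbf 1_{H_n(t)}\le\alpha$. The two events also have the same limiting $F$-probability. Hence the nonnegative variable

$$
(\mathbf 1_{H_n^*(t)}-\mathbf 1_{H_n(t)})(b-\Lambda_n)
$$

has mean tending to zero. Since $\Lambda_n$ has a continuous limit law,

$$
\Pr\nolimits_F\{H_n(t)\triangle H_n^*(t)\}\to0.\tag{S.7}
$$

**Step 4: necessity.** Suppose that (5.1) fails. Choose $x>0$ with $\psi(x)>\alpha$. Fix $0<\varepsilon<x$, and choose $0<\eta<D/2$ with $2x\eta/D<\varepsilon$.

Let $e(y)$ equal $2x\tau/\eta$ when $F(y)\in[u_-,u_-+\eta]$, equal $-2x\tau/\eta$ when $F(y)\in[u_+-\eta,u_+]$, and vanish otherwise. It has mean zero. Its covariance with the window at $u\in[u_-,u_+]$ is nonpositive, vanishes at $u_\pm$, and equals $-2x\tau$ on $[u_-+\eta,u_+-\eta]$.

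Define

$$
a_\pm=-\frac{2x}{\tau}g\pm\frac{x\tau}{D}(\mathbf 1_{A_+}-\mathbf 1_{A_-})+e,
\qquad G_n^\pm=F_n^{a_\pm},\qquad \bar u=\frac{u_-+u_+}2.
$$

The covariance of $a_+-e$ with the window at $u$ is $-2x\tau+2x\tau(u-\bar u)/D$. Thus the covariance of $a_+$ is at most $-x\tau$ on $[u_-,u_+]$, and at most $-(3x-\varepsilon)\tau$ on $[u_-,\bar u]$. The reflected statements hold for $a_-$.

Put $t_1=(x-\varepsilon)\tau$ and $t_2=(3x-2\varepsilon)\tau$. Lemmas S1 and S3 give, for large $n$:

- On $H_n(t_1)$, the rule fails under both laws.
- On $H_n(t_2)$, it fails under $G_n^+$ if its image starts at or below $\bar u$, and under $G_n^-$ otherwise.

By contiguity and (S.7), both events may be replaced by their starred versions.

Let $\zeta_n=\{N(A_+)-N(A_-)\}/\sqrt{2nD}$. Under $G_n^\pm$, the pair $(\xi_n+2x,\zeta_n)$ converges to independent unit-variance Normals with means $0$ and $\pm\rho x$. The log-likelihood ratio of the two sample laws is $2\rho x\zeta_n+o_P(1)$.

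On $H_n^*(t_2)\setminus H_n^*(t_1)$, the sum of the two failure probabilities is at least the integral of the smaller sample density, up to $o(1)$. This integral converges to $2\bar\Phi(\rho x)$ times the limiting probability of the event. The average failure probability therefore has lower limit at least

$$
\bar\Phi(z+x+\varepsilon)+\bar\Phi(\rho x)\{\bar\Phi(z-x+2\varepsilon)-\bar\Phi(z+x+\varepsilon)\}.
$$

As $\varepsilon\downarrow0$, this tends to $\psi(x)>\alpha$, contradicting validity. ∎

### S7 Proof of Theorem 5

Part 1 follows by applying (b) to an interval attaining $L_F(p)$.

For the lower bounds, let $\Pr_0$ refer to the uniform law on $[0,1]$. Validity gives $\Pr_0(|T|\ge c)\ge1-\alpha$. For $u\in[0,1-c]$, let $F_u$ have density $p/c$ on $[u,u+c]$ and $(1-p)/(1-c)$ elsewhere in $[0,1]$. This law is unimodal, and $L_{F_u}(p)=c$. Its sample likelihood ratio is $\Lambda(N[u,u+c])$, where

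$$
\Lambda(j)=(p/c)^j\{(1-p)/(1-c)\}^{n-j}.
$$

Since $\Lambda$ is increasing, $\Pr(X_p\le j)\le\Lambda(j)$.

Let $m_j$ be the Lebesgue fraction of $u\in[0,1-c]$ with $N[u,u+c]\ge j$. Suppose that $\Pr_0(m_j\ge d)\ge\alpha+\epsilon$ for some $d,\epsilon>0$. Averaging over $u$ gives

$$
\mathcal R_n(T,p)\ge\Lambda(j)\,\mathbb E_0[m_j\mathbf 1\{|T|\ge c\}]
\ge d\epsilon\Pr(X_p\le j).\tag{S.8}
$$

For part 2, take $j=k_\alpha-1$. By minimality of $k_\alpha$, the scan reaches $j$ with probability greater than $\alpha$. Almost surely on this event, some $j$ observations span less than $c$, so $m_j>0$. Suitable $d$ and $\epsilon$ therefore exist and do not depend on $p$.

For part 3, take $j=\lfloor k_\alpha-\eta\sqrt n\rfloor$. By Lemma S2, $\Pr(\max Z>h_*-\eta/2)=\alpha+3\epsilon$ for some $\epsilon>0$. By (c), there is $d\in(0,1-c)$ such that, for large $n$, the oscillation of $Z_n$ over distances at most $d$ is below $\eta/4$ with probability at least $1-\epsilon$. Also $k_\alpha\le nc+\sqrt n(h_*+\eta/4)$ eventually. Hence $\Pr_0(m_j\ge d)\ge\alpha+\epsilon$ for all large $n$, and (S.8) applies. ∎

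### S8 Proof of Theorem 6

The size comparison follows from monotonicity of $K_n$. If $q+2\delta>1$, validity follows from the definition of $K_n(1)$. Otherwise let

$$
\mathcal B=\{A:v(A)\le L_P(q+\delta),\ c-\delta\le P(A)<c\}.
$$

Let $d_P$ be its diameter under $P(A\triangle A')$, taken as zero if $\mathcal B$ is empty. On the uniform-deviation event,

$$
\widehat L(q)\le L_P(q+\delta)\le\widehat L(q+2\delta).
$$

Hence $\mathcal B\subseteq\widehat{\mathcal B}$ and $d_P\le\widehat d$. If $P(\widehat A)<c$ on this event, then $\widehat A\in\mathcal B$ and $N(\widehat A)\ge K_n(d_P)$. The total failure probability is at most $\alpha$.

We next bound $K_n(d)$. For fixed $A_0$ and $0<d\le1$, the local maximal inequality for VC classes (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1) gives

$$
\mathbb E\sup_{P(A\triangle A_0)\le d}\bigl|N(A)-N(A_0)-n\{P(A)-P(A_0)\}\bigr|\le m_n(d),
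$$

where $m_n(d)=C\{\sqrt{nVd\log(e/d)}+V\log(e/d)\}$ and $C$ is universal.

In any nonempty family from the definition of $K_n(d)$, choose $A_0$ with content within $1/n$ of the supremum. Let $b_n(a)$ be the least $k$ with $\Pr\{{\rm Bin}(n,c)\ge k\}\le a$. The count $N(A_0)$ is stochastically at most ${\rm Bin}(n,c)$. Markov's inequality therefore gives, for $0<\gamma<\alpha-\nu$,

$$
K_n(d)\le b_n(\alpha-\nu-\gamma)+1+m_n(d)/\gamma.\tag{S.9}
$$

In particular, $q\to c$. On the uniform-deviation event, members of $\widehat{\mathcal B}$ have size at most $L_P(q+3\delta)$ and content at least $c-3\delta$. By (7.1), $\widehat d\to0$ in probability. In (S.9), let $n\to\infty$, then $d\downarrow0$, then $\gamma\downarrow0$. This yields

$$
K_n(\widehat d)\le nc+\sqrt n\{\sigma z+o_P(1)\}.
$$

A set attaining $L_P(p_n(t))$ has a count stochastically at least ${\rm Bin}(n,p_n(t))$. The central limit theorem gives the right-hand inequality of the theorem.

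For the left-hand inequality, repeat S2 with $g=\mathbf 1_{A_*}-c$ and $\tau=\sigma$. Condition (7.1) takes the place of Lemma S1. ∎

## References

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

De Leon, A., Prado, R. and Sansó, B. (2026a). Mean-tilted intervals: short tolerance intervals. arXiv:2607.26098.

De Leon, A., Prado, R. and Sansó, B. (2026b). Mean-tilted intervals: regression and dynamic models. arXiv:2610.13960.

Di Bucchianico, A., Einmahl, J. H. J. and Mushkudiani, N. A. (2001). Smallest nonparametric tolerance regions. *Ann. Statist.* 29.

Fraser, D. A. S. (1951). Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* 22.

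Grübel, R. (1988). The length of the shorth. *Ann. Statist.* 16.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* 34.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Naus, J. I. (1965). The distribution of the size of the maximum cluster of points on a line. *J. Amer. Statist. Assoc.* 60.

Pitman, J. W. (1975). One-dimensional Brownian motion and the three-dimensional Bessel process. *Adv. Appl. Probab.* 7.

Pourmohamad, T., Richardson, R. and Sansó, B. (2026). Calibrated Bayesian nonparametric tolerance intervals. arXiv:2603.10924.

Romano, J. P., Shaikh, A. M. and Wolf, M. (2014). A practical two-step method for testing moment inequalities. *Econometrica* 82.

Scott, C. D. and Nowak, R. D. (2006). Learning minimum volume sets. *J. Mach. Learn. Res.* 7.

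van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proc. Asian Conf. Mach. Learn.*

Wang, T. (2026). Asymptotic length of conformal prediction intervals under different tail allocations. arXiv:2604.25202.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Ann. Statist.* 52.
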